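# Relaxation and freezing of stochastic Stein variational gradient descent with smooth kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Stein variational gradient descent (SVGD) adds correlated noise to SVGD, so that $N$ independent samples from the target form its invariant law. It is known to be ergodic, but its rate of convergence with the usual smooth kernels has remained open. We show that the rate is decided by the vector fields in the kernel's Hilbert space that preserve the target. For every twice continuously differentiable translation-invariant kernel, $N$ times the spectral gap converges, and a two-particle problem gives the limit within a factor of two. With the Gaussian kernel, the relaxation time has order exactly $N$ for Gaussian targets and a class of polynomial potentials. It exceeds every power of $N$ for every Bayesian lasso posterior, and for arbitrarily small smooth perturbations of a Gaussian. In these cases the particles freeze: for a superpolynomial time, those in the bulk move by only a negative power of $N$.

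## 1 Introduction

When a distribution $\pi$ is known up to normalisation, one can approximate it by running a Markov chain or by optimising a set of particles. SVGD [1] does the latter, moving all particles along one vector field from a reproducing kernel Hilbert space (RKHS). Its stochastic version [2] does both. A noise term makes $\pi^{\otimes N}$ exactly invariant, so a longer run should remove the error caused by having few particles. This paper determines when a longer run does help.

Drift and noise are both vector fields, so the whole cloud is carried by a single random flow. A motion that changes the density of the cloud meets a restoring drift, which is strong compared with the noise. Only motions that preserve $\pi$ can persist.

This leads to two scenarios. In the first, the RKHS contains enough $\pi$-preserving fields to mix two particles. We show that these fields then mix any number of particles at half the rate or better. In the second, the kernel is analytic and the target is not. The flow cannot move the cloud without displacing the non-analytic features of its density, and so it stays near the identity.

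One case of interest is sparse regression with the Gaussian kernel. A Gaussian prior gives relaxation time of order $N$. A Laplace prior gives at least $N^{c\log\log N}$, although the posterior is still log-concave.

## 2 Related work and contributions

### 2.1 Related work

The closest work is by Duncan, Nüsken and Szpruch [3], who prove that stochastic SVGD is ergodic, without a rate. Nüsken and Renger [4] ask how the kernel governs the speed of convergence for large $N$ and large times. They study this through large deviations, letting $N\to\infty$ first. We know of no published finite-particle rate for this process.

For the mean-field equation, Carrillo, Skrzeczkowski and Warnett [5] obtain exponential convergence with rough weighted kernels, and Chizat et al. [6] obtain local rates. For deterministic particles, there are bounds on the kernel Stein discrepancy [7, 8] and uniform-in-time propagation of chaos results [9]. These concern the accuracy of the cloud, and a frozen cloud can be accurate in their sense. Banerjee and Kim [10] give rates for Langevin-regularised SVGD, which is a different process.

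We borrow several techniques. Two-point motions are a standard tool for mixing by random flows [11]. Reducing a tensor product to two factors comes from the theory of amenable representations [12]. Our tail estimate follows the Lyapunov method of [13], and our test functions are correctors in the sense of homogenisation. Trading a domain of analyticity for a longer time is familiar from Nekhoroshev's stability theory [14].

### 2.2 Contributions

1. We identify the limit of $N$ times the spectral gap, and reduce its positivity to a two-particle inequality.
2. We prove the sharp rate $1/N$ for the Gaussian kernel with confining polynomial potentials, and for smooth Matérn kernels with confining smooth potentials.
3. We prove that particles freeze for a superpolynomial time under the Gaussian kernel, for standard regression posteriors and for smooth strongly log-concave targets.
4. We give a target on which every analytic translation-invariant kernel has relaxation time at least $\exp(c\log^2N)$.

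## 3 Problem Statement

Fix $d\ge2$ and a density $\pi\propto e^{-V}$ on $\mathbb R^d$. Constants, including those in $\lesssim$, never depend on $N$. We assume the following throughout.

**Assumption 3.1.** $V$ is locally Lipschitz, $V(x)\ge c|x|-C$, and $|V|+|\nabla V|\le C(1+|x|)^D$ almost everywhere, for some $D\ge2$.

**Assumption 3.2.** The kernel is $k(x-y)$, where $k\in C^2(\mathbb R^d)$ is even and positive definite, with $k(0)=1$.

Let $\mathcal H$ be the space of vector fields whose components lie in the RKHS of $k$. Stochastic SVGD is the system

$$
\mathrm dX^i_t=b_t(X^i_t)\,\mathrm dt+\sqrt{2/N}\,\mathrm dW_t(X^i_t),\qquad
b_t(y)=-\frac1N\sum_{j=1}^N\big[\nabla k(y-X^j_t)+k(y-X^j_t)\nabla V(X^j_t)\big].\tag{1}
$$

Here $W$ is a cylindrical Wiener process on $\mathcal H$, that is, a Gaussian field with covariance $(s\wedge t)k(x-y)I_d$. We write $\mu_t$ for the empirical measure of the particles.

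For a function $F$ of any number of particles, put

$$\mathcal DF=\sum_i k(\cdot-x_i)\nabla_iF\in\mathcal H .$$

Expectations and variances of such functions are taken under products of $\pi$. The process (1) is reversible, with spectral gap

$$\lambda_N=\inf_F\frac{\mathbb E\|\mathcal DF\|_{\mathcal H}^2}{N\operatorname{Var}F}.$$

The infimum is over nonconstant smooth $F$ that are bounded and have bounded gradient. By a cutoff argument, compactly supported $F$ suffice.

Restricting to symmetric $F$ gives the gap $\lambda_N^{\rm sym}\ge\lambda_N$ of the empirical measure. Its inverse is the relaxation time that matters for estimating integrals. Independent Langevin particles with the same noise level have a gap proportional to $1/N$.

We make the question left by [3, 4] precise in two ways.

**Problem 3.1.** (Rate) For which kernels and targets is $\lambda_N$ of order $1/N$?

**Problem 3.2.** (Polynomial relaxation) With the Gaussian kernel and a smooth strongly log-concave target, is $1/\lambda_N^{\rm sym}$ always bounded by a polynomial in $N$?

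We give a criterion for the first problem and answer the second in the negative.

## 4 Background

### 4.1 The sampler as a stochastic flow

The closure of $N^{-1}\mathbb E\|\mathcal DF\|^2$ is a regular, strongly local, conservative Dirichlet form. Its diffusion solves the martingale problem of (1). On a possibly enlarged probability space, this gives a stationary solution with marginal $\pi^{\otimes N}$. Its law is unique: since $b_t\in\mathcal H$, Girsanov's theorem removes the drift locally and leaves an equation with Lipschitz coefficients.

If $k$ is smooth, any point can be moved by the field $b_t\,\mathrm dt+\sqrt{2/N}\,\mathrm dW_t$. The result is a flow $\varphi_{s,t}$ of smooth diffeomorphisms of $\mathbb R^d$ [15, Theorem 4.6.5], with $X^i_t=\varphi_{s,t}(X^i_s)$. We will treat this flow as the solution of one Hilbert space-valued equation, as Baker et al. [16] do for stochastic flows of shapes.

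### 4.2 Fields that preserve the target

Fields in $\mathcal H$ are bounded and have bounded continuous derivatives. Define the closed subspace

$$\mathcal H_\pi=\{v\in\mathcal H:\operatorname{div}(\pi v)=0\},$$

with orthogonal projection $\Pi$. The flow of each $v\in\mathcal H_\pi$ preserves $\pi$.

For $g\in C_c^\infty$, let $Sg=\int k(\cdot-y)\nabla g(y)\,\pi(\mathrm dy)$. Since $\langle Sg,v\rangle=\int v\cdot\nabla g\,\mathrm d\pi$, the fields $Sg$ are dense in $\mathcal H_\pi^\perp$. This is the Helmholtz decomposition of [3].

For $v\in\mathcal H$ we write $D_vF=\langle v,\mathcal DF\rangle=\sum_i v(x_i)\cdot\nabla_iF$.

## 5 Method

We first reduce Problem 3.1 to two particles. We then verify the two-particle inequality for regular targets, and finally show what can happen when it fails.

### 5.1 Reduction to two particles

For functions of $m$ particles, define

$$\kappa_m=\inf_F\frac{\mathbb E\|\Pi\mathcal DF\|^2}{\operatorname{Var}F}.$$

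This is the gap of $m$ points moved only by the $\pi$-preserving part of the noise, at unit strength.

**Theorem 5.1.** For every $N$, we have $N\lambda_N\ge\kappa_2/2$. Moreover,

$$\lim_{N\to\infty}N\lambda_N=\inf_m\kappa_m\in[\kappa_2/2,\ \kappa_2].$$

In particular, $\lambda_N$ has order $1/N$ if and only if $\kappa_2>0$.

*Proof.* For the lower bound, view a function of many particles as an operator and take its absolute value, which is a function of two. For the upper bound, use the other particles to cancel the part of the gradient in $\mathcal H_\pi^\perp$. Appendix A.1 gives the full argument. ∎

### 5.2 Targets with the optimal rate

**Theorem 5.2.** Let $V$ be smooth, with $|\nabla V|\to\infty$ at infinity and $|\partial^\alpha V|\le C_\alpha(1+|\nabla V|)$ for all $|\alpha|\ge2$. Suppose that either

1. $k$ is Gaussian and $V$ is a polynomial, or
2. $k$ is a Matérn kernel of order $\nu>1$, whose RKHS is $H^{d/2+\nu}(\mathbb R^d)$.

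Then $\kappa_2>0$, and $c/N\le\lambda_N\le\lambda^{\rm sym}_N\le C/N$ for all $N\ge2$.

*Proof.* The two-particle form degenerates only at infinity and on the diagonal. A Hardy inequality handles each region. See Appendix A.2. ∎

### 5.3 Targets that freeze the particles

We say that $V$ has *spanning pieces* if there are nonempty open sets $O_0,\dots,O_m$ and polynomials $V_0,\dots,V_m$ such that $V=V_i$ on $O_i$, and the map

$$Q=(V_1-V_0,\dots,V_m-V_0)$$

has a Jacobian of rank $d$ at some point. The sets need not cover $\mathbb R^d$. We consider three cases.

**(a)** The kernel is Gaussian with fixed bandwidth, and $V$ has spanning pieces. Put $L_N=\log\log\log N$.

**(b)** In addition, each $O_i$ contains a translate of a nonempty open cone. Put $L_N=\log\log N$.

**(c)** The kernel is $k(\cdot/\sigma_N)$, where $k$ is real analytic and $N^{-o(1)}\le\sigma_N\le1$. The potential is

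$$V(x)=\frac{|x|^2}2+\varepsilon\sum_{i=1}^d\sum_{n\ge1}2^{-\ell n}\cos(2^nx_i),\tag{2}$$

with $0<\varepsilon\le1$ and any integer $\ell>56d(d+1)$. Put $L_N=\log N$.

**Theorem 5.3.** Start (1) from $\pi^{\otimes N}$ and fix a ball $B$. In each case there is $c>0$ with the following property. For large $N$, with probability at least $1-e^{-N^c}$, every particle that starts in $B$ stays within $N^{-c}$ of its starting point until time

$$T_N=N^{cL_N}.$$

*Proof.* Over a short time, the flow is holomorphic and near the identity on a complex domain. It also nearly preserves $\pi$, which forces it to be much nearer the identity on a smaller domain. We can then compose polynomially many such maps and repeat. See Appendix A.3. ∎

The particles can still vibrate together, and this changes some averages quickly. The next result shows that other averages do not change.

**Theorem 5.4.** In each case, $c>0$ can be chosen so that the following also holds. There are smooth functions $f_N$, with $|f_N|\le1$ and a common compact support, such that $\sqrt N(\mu_0f_N-\pi f_N)$ converges in law to a nondegenerate normal variable, while

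$$\sup_{t\le T_N}\sqrt N\,|\mu_tf_N-\mu_0f_N|\longrightarrow0\quad\text{in probability}.$$

Consequently $\lambda_N\le\lambda_N^{\rm sym}=o(1/T_N)$.

*Proof.* Take a wave whose wavelength is much longer than the displacement, but short enough for smooth changes of density to average out. See Appendix A.4. ∎

## 6 Examples

### 6.1 Perturbations of a Gaussian

Take the Gaussian kernel and $V_0=|x|^2/2$. By Theorem 5.2, the stationary time average of $\mu_tf$ over $[0,T]$ has mean square error $O(\operatorname{Var}_\pi f/T)$, uniformly in $f$ and $N$.

Now choose smooth bumps $\chi_1,\dots,\chi_d$ with disjoint compact supports, each equal to one on a ball. Set

$$V=V_0+\varepsilon\sum_i\chi_i(x)x_i .$$

This potential has spanning pieces for every $\varepsilon\ne0$. For small $\varepsilon$ it is strongly convex with bounded Hessian. By Theorem 5.4, averaging $\mu_tf_N$ over any polynomial time leaves an error of order $N^{-1/2}$, as at time zero. This settles Problem 3.2. On the same target, a Matérn kernel with $\nu>1$ has relaxation time of order $N$.

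The potential (2) is also strongly convex, and is $C^{\ell-1}$. Case (c) includes the inverse multiquadric kernel. It also includes deterministic bandwidths of order $(\log N)^{-1/2}$, the scaling of the median heuristic [1].

### 6.2 Regression posteriors

For the Bayesian lasso, $V(x)=|y-Zx|^2/2+\tau|x|_1$ with $\tau>0$. The orthants are spanning pieces, since changing the sign of $x_i$ changes the polynomial by $\pm2\tau x_i$. Case (b) therefore applies to every data set.

It also applies to $V=|x|^2/2+\sum_j h_j(z_j\cdot x)$, provided the $z_j$ span $\mathbb R^d$ and each $h_j$ is convex, and affine near $\pm\infty$ with different slopes. Far inside each cone cut out by the hyperplanes $z_j^\perp$, the sum is affine. Crossing $z_j^\perp$ changes its gradient by a nonzero multiple of $z_j$. This covers the Huber, quantile and hinge losses.

## 7 Conclusion, limitations and future work

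With a smooth kernel, stochastic SVGD has a gap of order $1/N$ exactly when the target-preserving fields of its RKHS give two particles a gap. For the Gaussian kernel this property is unstable under smooth perturbations of the target, and losing it can cost more than any polynomial in $N$.

Our results concern continuous time and fixed dimension. We do not claim that the freezing times are sharp, and we do not treat bandwidths that depend on the particles. Freezing is proved from equilibrium. By the Markov property, it also applies to any run once its law is within $\epsilon$ of $\pi^{\otimes N}$ in total variation, with an extra failure probability $\epsilon$. Matching upper bounds on the relaxation time in cases (a)–(c) remain open.

## A Proofs

### A.1 Proof of Theorem 5.1

Clearly $N\lambda_N\ge\kappa_N$. It suffices to prove, for each $m$, that $\kappa_m\ge\kappa_2/2$ and $\limsup_N N\lambda_N\le\kappa_m$.

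*The two-particle domain.* Let $(v_a)$ be an orthonormal basis of $\mathcal H_\pi$. Composition with the flow of $v_a$ is a unitary group $U_a(t)$ on $L^2(\pi)$. Denote the generator of any of its tensor powers by $D_a$. This extends $D_{v_a}$. We claim that

$$\kappa_2\operatorname{Var}G\le\sum_a\|D_aG\|^2\tag{3}$$

for every $G\in L^2(\pi^{\otimes2})$ in the domain of all the $D_a$.

Assume the sum is finite. The reproducing property gives

$$\sum_a|v_a(x)|^2+\sum_a|Dv_a(x)|^2\le C,\qquad\sum_a|v_a(x)-v_a(y)|^2\le C|x-y|^2 .$$

The first bound lets us cut $G$ off to a compact set, where $\pi^{\otimes2}$ is comparable to Lebesgue measure. The two bounds show that the commutators of $(D_a)_a$ with mollification are uniformly bounded from $L^2$ to $L^2(\ell^2)$. They tend to zero on smooth functions, and hence on $G$. This is Friedrichs' argument. Thus $G$ is a limit of $C_c^\infty$ functions in the form norm, which proves (3).

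*Lower bound.* Let $F$ be a test function of $m$ particles, and let $\mathbb E_i$ integrate out $x_i$. Then

$$F-\mathbb EF=\sum_iF_i,\qquad F_i=\mathbb E_1\cdots\mathbb E_{i-1}(I-\mathbb E_i)F.$$

These projections are mutually orthogonal and commute with each $U_a(t)^{\otimes m}$. Hence $\sum_i\|D_aF_i\|^2\le\|D_aF\|^2$.

View $F_i$ as the kernel of a Hilbert–Schmidt operator $T$, from functions of the other particles to functions of $x_i$. Let $G(x,y)$ be the kernel of $(TT^*)^{1/2}$. Then $\|G\|=\|F_i\|$. Also $\mathbb EG=0$, because $T^*1=0$.

The flow sends $T$ to $UT\tilde U^*$, where $U=U_a(t)$ and $\tilde U=U^{\otimes(m-1)}$. It therefore sends $(TT^*)^{1/2}$ to $U(TT^*)^{1/2}U^*$, whose kernel is $U^{\otimes2}G$. Fact B.1 gives

$$\|U^{\otimes2}G-G\|\le\sqrt2\,\|U^{\otimes m}F_i-F_i\|\le\sqrt2\,|t|\,\|D_aF_i\|.$$

So $G$ is in the domain of $D_a$, with $\|D_aG\|^2\le2\|D_aF_i\|^2$. Applying (3) and summing over $i$ gives $\kappa_2\operatorname{Var}F\le2\,\mathbb E\|\Pi\mathcal DF\|^2$.

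*Upper bound.* Fix a compactly supported test function $G$ of $m$ particles and $\epsilon>0$. By Section 4.2, there are finitely many $A_l\in C_c^\infty(\mathbb R^{dm})$ and $g_l\in C_c^\infty(\mathbb R^d)$ with

$$\mathbb E\Big\|(I-\Pi)\mathcal DG-\sum_lA_lSg_l\Big\|^2\le\epsilon^2.$$

Put $\bar g_l=(N-m)^{-1}\sum_{j>m}(g_l(x_j)-\pi g_l)$ and $F=G-\sum_lA_l\bar g_l$. Then

$$\mathcal DF=\mathcal DG-\sum_lA_l\,\mathcal D\bar g_l-\sum_l\bar g_l\,\mathcal DA_l .$$

By the law of large numbers, $\bar g_l\to0$ and $\mathcal D\bar g_l\to Sg_l$ in mean square. Thus $\operatorname{Var}F\to\operatorname{Var}G$, and

$$\limsup_N\mathbb E\|\mathcal DF\|^2\le\mathbb E\|\Pi\mathcal DG\|^2+\epsilon^2.$$

Take the infimum over $\epsilon$ and $G$. ∎

### A.2 Proof of Theorem 5.2

For an antisymmetric matrix field $A$, define

$$v_A=\pi^{-1}\operatorname{div}(\pi A)=\operatorname{div}A-A\nabla V,$$

where the divergence is taken along rows. Antisymmetry gives $\operatorname{div}(\pi v_A)=0$.

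Let $\chi=k$ in the Gaussian case. In the Matérn case, let $\chi\in C_c^\infty$ with $\chi(0)=1$. If $A$ is a polynomial times a translate of $\chi$, then $v_A\in\mathcal H_\pi$. For the Gaussian kernel, this holds because a polynomial times $k$ is a linear combination of derivatives of $k$.

Let $G$ be a two-particle test function, and put $\mathcal E=\mathbb E\|\Pi\mathcal DG\|^2$.

*Step 1: the tails.* The hypotheses give $\operatorname{div}(\nabla V/|\nabla V|^2)\to0$ at infinity. Choose a smooth $\vartheta$ that rises from $0$ to $1$ over a bounded interval, with $0\le\vartheta'\le1/8$. Place this interval so that, wherever $\vartheta(V)\ne0$, we have $|\nabla V|\ge1$ and the above divergence is at most $1/8$ in size. Set

$$\zeta=-\vartheta(V)\frac{\nabla V}{|\nabla V|^2},\qquad
q=\pi^{-1}\operatorname{div}(\pi\zeta)=\vartheta(V)\Big(1-\operatorname{div}\frac{\nabla V}{|\nabla V|^2}\Big)-\vartheta'(V).$$

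Then $q\ge-1/8$ everywhere, and $q\ge7/8$ outside a ball $K$.

For each $x$, let $v^x=v_{A_x}$, where

$$A_x(y)=\frac{\chi(y-x)}{d-1}\big[\zeta(x)(y-x)^\top-(y-x)\zeta(x)^\top\big].$$

Direct calculation gives $v^x(x)=\zeta(x)$.

We also have $\sup_x\|v^x\|_{\mathcal H}<\infty$. To see this, put $w=1+|\nabla V|$, so that $|\zeta|w$ is bounded. In the Gaussian case, $v^x(y)$ is $k(y-x)$ times a polynomial in $y-x$, of fixed degree and with coefficients $O(|\zeta(x)|w(x))$. In the Matérn case, $|\nabla w|\le Cw$ makes $w$ comparable to $w(x)$ on the support of $v^x$. Each derivative of $v^x$ is therefore bounded uniformly in $x$.

The bounded field $(x,y)\mapsto\big((v^x+v^y)(x),(v^x+v^y)(y)\big)$ has divergence $q(x)+q(y)$ with respect to $\pi^{\otimes2}$. Integration by parts yields

$$\mathbb E\big[(q(x)+q(y))G^2\big]=-2\,\mathbb E\big[G\langle v^x+v^y,\Pi\mathcal DG\rangle\big]\lesssim\|G\|\,\mathcal E^{1/2}.$$

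Since $q(x)+q(y)\ge3/4$ off $K\times K$, it follows that

$$\|G\|^2\lesssim\mathcal E+\int_{K\times K}G^2.\tag{4}$$

*Step 2: local ellipticity.* Let $K'$ be $K$ with its radius increased by $3$. Let $u$ run over a basis of the affine divergence-free fields. For $x,y\in K'$ and $p,p'\in\mathbb R^d$,

$$\sum_u|u(x)\cdot p+u(y)\cdot p'|^2\gtrsim|p+p'|^2+|x-y|^2|p'|^2.\tag{5}$$

Constant fields give the first term. For the second, let $e=(y-x)/|y-x|$ and take a unit vector $e'\perp e$. For any unit vector $n$, the matrix $M=ne^\top-(n\cdot e)e'e'^\top$ is traceless. The field $z\mapsto M(z-x)$ has bounded coefficients, vanishes at $x$, and equals $|x-y|n$ at $y$.

Inequality (5) survives small $C^1(K')$ perturbations of the fields, because

$$u(x)\cdot p+u(y)\cdot p'=u(x)\cdot(p+p')+(u(y)-u(x))\cdot p'.$$

By the Poincaré lemma, each $u$ is $\operatorname{div}A_u$ for an antisymmetric polynomial $A_u$. In this step, take $\chi$ positive on $K'$. Polynomial approximation gives $A$, equal to $\chi$ times a polynomial, with $\pi A$ arbitrarily close to $A_u$ in $C^2(K')$. Then $\pi v_A$ is close to $u$ in $C^1(K')$. Using $p=\nabla_xG/\pi(x)$ and $p'=\nabla_yG/\pi(y)$ in (5), we obtain

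$$\int_{K'\times K'}|x-y|^2|\nabla G|^2\lesssim\mathcal E.\tag{6}$$

*Step 3: the diagonal.* Let $\psi\ge0$ be a cutoff, equal to one on the unit ball and supported in the ball of radius two. For $x\in K$, integrate $G^2\operatorname{div}_y[\psi(y-x)(y-x)]$ by parts. Cauchy–Schwarz gives

$$\int_{|y-x|\le1}G^2\,\mathrm dy\lesssim\int_{|y-x|\le2}|x-y|^2|\nabla_yG|^2\,\mathrm dy+\int_{1\le|y-x|\le2}G^2\,\mathrm dy.$$

Together with (4) and (6), this shows $\|G\|^2\lesssim\mathcal E+\int_OG^2$, for a fixed open $O\subset K'\times K'$ at positive distance from the diagonal. The diagonal has codimension $d\ge2$, so we may take $O$ connected with smooth boundary.

Subtract from $G$ its mean over $O$. The Poincaré inequality on $O$ and (6) now give $\operatorname{Var}G\lesssim\mathcal E$. So $\kappa_2>0$, and Theorem 5.1 gives the lower bound.

*Step 4: the upper bound.* Take a nonzero even bump $g$ supported in the unit ball, and let $F=\sum_{i<j}g((x_i-x_j)/\delta)$. The map $x\mapsto k(\cdot-x)$ is Lipschitz into the RKHS, so

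$$\|\mathcal DF\|\le C\sum_{i<j}\mathbf 1\{|x_i-x_j|\le\delta\}.$$

Fix $N$ and let $\delta\to0$. Two given distinct pairs are both close with probability $O(\delta^{2d})$. Hence

$$\operatorname{Var}F\sim\binom N2\delta^d\int g^2\int\pi^2,\qquad\mathbb E\|\mathcal DF\|^2\le C\binom N2\delta^d(1+o(1)).$$

Thus $N\lambda_N^{\rm sym}\le C$. ∎

### A.3 Proof of Theorem 5.3

Throughout, $N$ is large. We write $B(x,r)$ for real balls and $\mathbb B(x,r)$ for balls in $\mathbb C^d$, omitting $x$ when it is $0$. Let $B^\rho=\bigcup_{x\in B}\mathbb B(x,\rho)$ and $u_{s,t}=\varphi_{s,t}-\mathrm{id}$.

Put $R_0=(\log N)^{1/(2D)}$, so that $\exp(CR_0^D)=N^{o(1)}$. In cases (a) and (b), let $\Omega_0=\mathbb B(R_0)$. In case (c), let $\Omega_0=B^{\rho_0}$, where $\rho_0$ is a small constant times $\sigma_N$.

**Lemma A.1.** (Short times) Fix $s$. With probability at least $1-e^{-N^c}$, for all $t\in[s,s+1/N]$, the map $u_{s,t}$ extends holomorphically to $\Omega_0$ and is bounded there by $N^{-1/5}$.

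*Proof.* Consider the feature map $x\mapsto k(\cdot-x)$. For the Gaussian kernel it is entire, with norm at most $\exp(C|\operatorname{Im}z|^2)$. In case (c), the spectral measure of $k$ has an exponential moment, so the feature map is holomorphic and bounded for $|\operatorname{Im}z|<3\rho_0$. In every case, Cauchy's estimates bound its derivatives of each fixed order by $N^{o(1)}$ on a neighbourhood of $\Omega_0$ of width $N^{-o(1)}$.

Let $\mathcal A$ be the Hilbert space of holomorphic maps in $H^{2d+2}(\Omega_0;\mathbb C^d)$. By Sobolev embedding, derivatives of order at most $d+1$ are bounded pointwise by $N^{o(1)}\|\cdot\|_{\mathcal A}$. For $\|u\|_{\mathcal A}\le N^{-1/4}$, define

$$\Sigma(u):\mathcal H\to\mathcal A,\qquad\Sigma(u)v=v\circ(\mathrm{id}+u).$$

In each term of the chain rule, at most one factor carries more than $d+1$ derivatives of $u$. Therefore $\Sigma(u)$ has Hilbert–Schmidt norm at most $N^{o(1)}$, and is Lipschitz in $u$ for that norm. We can thus solve

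$$\mathrm du=\Sigma(u)\big(b_t\,\mathrm dt+\sqrt{2/N}\,\mathrm dW_t\big),\qquad u(s)=0,$$

until $\|u\|_{\mathcal A}$ reaches $N^{-1/4}$. By pathwise uniqueness, the solution agrees with $u_{s,t}$ at real points.

We have $\|b_t\|_{\mathcal H}\le N^{o(1)}+N^{-1}\sum_j|\nabla V(X_t^j)|$. Assumption 3.1 gives $\pi(|\nabla V|^q)\le(Cq)^{Cq}$ for $q\ge1$. Apply Jensen's inequality, stationarity and Markov's inequality, with $q$ a small power of $N$. This gives

$$\int_s^{s+1/N}\|b_t\|\,\mathrm dt\le N^{-1/2}$$

with the required probability. The martingale part has quadratic variation at most $N^{-2+o(1)}$. By Fact B.2, it also stays below $N^{-1/2}$ with the required probability. On these events the stopping level is not reached, and Sobolev embedding finishes the proof. ∎

Call a configuration *typical* if its empirical measure satisfies $\|\mu-\pi\|_{H^{-d}(\mathbb R^d)}\le N^{-1/3}$. Point masses have a fixed finite $H^{-d}$ norm. Under $\pi^{\otimes N}$ we therefore have

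$$\mathbb E\|\mu-\pi\|_{H^{-d}}^2\le C/N.\tag{7}$$

By the bounded differences inequality, a configuration is typical with probability at least $1-e^{-cN^{1/3}}$.

Call a smooth diffeomorphism $\varphi=\mathrm{id}+u$ of $\mathbb R^d$ *admissible* if it maps some typical configuration to a typical configuration. Put $\delta=N^{-1/(6d)}$ and $a=1/(7d)$.

**Lemma A.2.** (Jacobian equation) Let $\varphi$ be admissible and $|x|\le R_0$. Suppose that $u$ and its derivatives up to order $d$ are at most a sufficiently small constant on $B(x,\delta)$. Then

$$|\log\det D\varphi(x)-V(\varphi(x))+V(x)|\le N^{-a}.$$

*Proof.* Let $g$ be a fixed smooth probability density, rescaled to have support in $B(x,\delta)$. Both $g$ and $g\circ\varphi^{-1}$ have $H^d$ norm $O(\delta^{-3d/2})=O(N^{1/4})$. The average of $g$ over the first configuration equals the average of $g\circ\varphi^{-1}$ over the second. Typicality and a change of variables give

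$$\Big|\int g\,\big[\pi-(\pi\circ\varphi)\det D\varphi\big]\Big|\lesssim N^{-1/12}\le\delta.$$

The bracket is $N^{o(1)}$-Lipschitz on $B(x,\delta)$, so its value at $x$ is at most $\delta N^{o(1)}$ in size. Divide by $\pi(x)\ge N^{-o(1)}$ and take logarithms. ∎

**Lemma A.3.** (Rigidity) There are constants $0<\gamma<1/5$ and $\beta>0$, and domains $\Omega_0\supset\dots\supset\Omega_n\supset B$ with $n\ge cL_N$, such that the following holds for $\eta=N^{-\gamma}$ and each $j<n$.

The $\eta$-neighbourhood of $\Omega_{j+1}$ lies in $\Omega_j$. If $\varphi$ is admissible and $u$ extends holomorphically to $\Omega_j$ with $|u|\le\eta$, then $|u|\le\eta N^{-\beta}$ on that neighbourhood.

*Proof in cases (a) and (b).* Choose a large $r_*\ge1$ with $B\subset B(r_*)$. Let $\Omega_j=\mathbb B(R_j)$, where

$$R_{j+1}=\sqrt{r_jR_j}-1,\qquad r_j=\begin{cases}r_*&\text{in case (a)},\\ R_j/4&\text{in case (b)}.\end{cases}$$

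Stop at the last index $n$ with $R_n\ge4r_*$. In case (a), $R_{j+1}\ge R_j^{1/3}$ while $R_j$ exceeds a constant, so $n\gtrsim\log\log R_0$. In case (b), $R_{j+1}\ge R_j/4$, so $n\gtrsim\log R_0$. Thus $n\gtrsim L_N$ in both cases.

Fix $j$ and write $r=r_j$, $R=R_j$. Each $O_i\cap B(r)$ contains a ball of radius $2c_0r$, for a constant $c_0>0$. Let $\Delta$ be a $d\times d$ minor of $DQ$ that is not identically zero. Its supremum on $B(r/2)$ is bounded below. By equivalence of norms on polynomials, and after decreasing $c_0$, we have $|\Delta|\ge c$ on some ball $B'\subset B(r)$ of radius $c_0r$. Let $\theta$ be the exponent in Fact B.3 for $c_0$, and set $\gamma=\beta=\theta^2a/8$.

By Cauchy's estimates, the functions

$$\Lambda_i=\log\det D\varphi-V_i\circ\varphi+V_i$$

are holomorphic on $\mathbb B(2r)$ and bounded there by $\eta N^{o(1)}\le1$. On the concentric half of the ball chosen in $O_i$, both $x$ and $\varphi(x)$ lie in $O_i$. Lemma A.2 gives $|\Lambda_i|\le N^{-a}$ there, and Fact B.3 gives $|\Lambda_i|\le N^{-\theta a}$ on all of $\mathbb B(r)$.

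The determinant cancels in $\Lambda_i-\Lambda_0$. Hence

$$|Q(x+u(x))-Q(x)|\lesssim N^{-\theta a}\quad\text{on }B(r).$$

On $B'$, the smallest singular value of $DQ$ is at least $N^{-o(1)}$. The second derivatives of $Q$ nearby are at most $N^{o(1)}$, and $|u|\le N^{-\gamma}$. Taylor's formula therefore gives $|u|\le N^{-\theta a/2}$ on $B'$.

By Fact B.3, $|u|\le N^{-\theta^2a/2}$ on $\mathbb B(r)$. Since $|u|\le1$ on $\mathbb B(R)$, Hadamard's three-circles theorem on complex lines through $0$ gives

$$|u|\le N^{-\theta^2a/4}=\eta N^{-\beta}\quad\text{on }\mathbb B(\sqrt{rR}).$$

*Proof in case (c).* Set $\gamma=a/2$, so that $\eta^2=N^{-a}$. Let $\omega$ be the power of two in $[\eta^{-1/(4\ell)},2\eta^{-1/(4\ell)})$. Let $\rho_j=4^{-j}\rho_0$ and $\Omega_j=B^{\rho_j}$, stopping at the last index with $\rho_n\ge\omega^{-1/2}$. Since $\rho_0=N^{-o(1)}$, we have $n\gtrsim\log N$. Both $\eta$ and $\delta$ are $o(\rho_n)$.

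Fix $\rho=\rho_j$ and $x_0\in B$. Cauchy's estimates give $|\partial^\alpha u|\lesssim\eta\rho^{-|\alpha|}$ on $B(x_0,3\rho/4)$, so Lemma A.2 applies on $B(x_0,\rho/2)$. Take a rescaled cutoff $\chi$ supported in that ball and equal to one on $B(x_0,\rho/4)$. Since $V$ has bounded Hessian, Taylor's formula gives, uniformly on $\mathbb R^d$,

$$h+\varepsilon\sum_{i=1}^d\chi u_i\sum_{l\ge1}2^{(1-\ell)l}\sin(2^lx_i)=O(\eta^2),\qquad h=\chi\,(\log\det D\varphi-x\cdot u).\tag{8}$$

The derivatives of order $q$ of $h$ and $\chi u_i$ are $O(\eta\rho^{-1-q})$. Convolve these functions with a rescaled Schwartz kernel whose Fourier transform is one near $0$ and vanishes for $|\xi|\ge\omega/10$. All its moments of positive order vanish. Taking $q=8\ell+1$, we see that the functions change by

$$O\big(\eta\rho^{-1}(\rho\omega)^{-q}\big)=O(\eta\,\omega^{-4\ell})=O(\eta^2).$$

So (8) also holds for the convolved functions.

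Now apply a smooth Fourier multiplier equal to one on $B(\omega e_i,\omega/10)$ and zero outside $B(\omega e_i,\omega/5)$. Its norm on $L^\infty$ is independent of $\omega$. Among the frequencies $0$ and $\pm2^le_{i'}$, all except $\omega e_i$ are at distance at least $\omega/2$ from $\omega e_i$. Exactly one term of (8) survives, and we obtain

$$\varepsilon\,\omega^{1-\ell}|\chi u_i|\lesssim\eta^2 .$$

Hence $|u|\le C\eta^{7/4}\le\eta^{3/2}$ on $B(x_0,\rho/4)$. Fact B.3, applied to $u/\eta$, gives $|u|\le\eta^{1+\theta/2}$ on $\mathbb B(x_0,\rho/2)$. This holds for every $x_0\in B$, so we may take $\beta=\gamma\theta/2$. ∎

*Proof of the theorem.* Let $M=\lfloor N^\beta\rfloor$, and consider the grid of times $i/N$ for $0\le i\le M^n$. It has at most $\exp(C\log^2N)$ points. By stationarity and a union bound, with probability at least $1-e^{-N^c}$, the configuration is typical and Lemma A.1 holds at every grid time. Work on this event. Every $\varphi_{s,t}$ between grid times is then admissible.

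We claim that, for grid times with $0\le t-s\le M^j/N$, the map $u_{s,t}$ extends holomorphically to $\Omega_j$ with $|u_{s,t}|\le\eta$. For $j=0$, this is Lemma A.1.

Suppose the claim holds for $j<n$. Split a grid interval of length at most $M^{j+1}/N$ into at most $M$ grid intervals of length at most $M^j/N$. By Lemma A.3, each corresponding map moves points in the $\eta$-neighbourhood of $\Omega_{j+1}$ by at most $\eta/M$. A point of $\Omega_{j+1}$ therefore stays in this neighbourhood as the maps are applied in turn. Their composition is holomorphic on $\Omega_{j+1}$ and moves points by at most $\eta$. This proves the claim.

One further use of Lemma A.1 covers the times between grid points. Thus $u_{0,t}$ is holomorphic on $\Omega_n$, and

$$|u_{0,t}|\le2\eta\quad\text{on }\Omega_n,\qquad0\le t\le M^n/N.\tag{9}$$

Since $M^n/N\ge N^{cL_N}$, the theorem follows. ∎

### A.4 Proof of Theorem 5.4

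In cases (a) and (b), choose $B$ inside $O_0$. In case (c), choose any ball. Put $p=\lceil4(d+1)/\gamma\rceil$. In case (c), $p=56d(d+1)\le\ell-1$, so in every case $V$ is $C^p$ on $B$.

The domain $\Omega_n$ contains $B^1$ in cases (a) and (b), and $B^{\omega^{-1/2}}$ in case (c). By (9) and Cauchy's estimates,

$$|\partial^\alpha u_{0,t}|\le\eta^{1/2}\quad\text{on }B,\qquad|\alpha|\le p+1,\quad t\le T_N.\tag{10}$$

Take a nonzero smooth $\chi$, with $0\le\chi\le1$ and compact support inside $B$. Define

$$f_N(x)=\chi(x)\cos(\omega'x_1),\qquad\omega'=\eta^{-1/(4(d+1))}.$$

Write $\varphi=\varphi_{0,t}$. As $\varphi$ is injective and near the identity on $B$, the set $\varphi^{-1}(\operatorname{supp}\chi)$ lies inside $B$. The chain rule and (10) give

$$\|f_N\circ\varphi-f_N\|_{H^d}\lesssim\eta^{1/2}(\omega')^{d+1}=\eta^{1/4}.$$

Also by (10), the densities of $\pi$ and of its image under $\varphi$ have bounded $C^p$ norms near $\operatorname{supp}\chi$. Integrating by parts $p$ times shows that $\pi f_N$ and $\pi(f_N\circ\varphi)$ are both $O((\omega')^{-p})=O(1/N)$. Since $\mu_tf_N=\mu_0(f_N\circ\varphi)$, we obtain

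$$\sup_{t\le T_N}|\mu_tf_N-\mu_0f_N|\lesssim\eta^{1/4}\|\mu_0-\pi\|_{H^{-d}}+1/N.$$

By (7), this is $o(N^{-1/2})$ in probability.

Let $Y_t=\sqrt N(\mu_tf_N-\pi f_N)$. The Riemann–Lebesgue lemma gives $\mathbb EY_0^2\to\frac12\int\chi^2\,\mathrm d\pi>0$, and Lindeberg's theorem gives the normal limit. The fourth moments of $Y_0$ and $Y_{T_N}$ are bounded, so $Y_{T_N}-Y_0\to0$ in $L^2$. Since $Y_0$ is a centred symmetric function of the particles, the spectral theorem gives

$$\mathbb E(Y_{T_N}-Y_0)^2\ge2\big(1-e^{-\lambda_N^{\rm sym}T_N}\big)\mathbb EY_0^2 .$$

Hence $\lambda_N^{\rm sym}T_N\to0$. ∎

## B Further background

We use the following classical results.

**Fact B.1** [17]. For Hilbert–Schmidt operators $T_1,T_2$ between the same two Hilbert spaces,

$$\|(T_1T_1^*)^{1/2}-(T_2T_2^*)^{1/2}\|_{\rm HS}\le\sqrt2\,\|T_1-T_2\|_{\rm HS}.$$

**Fact B.2** [18]. Let $Z$ be a continuous martingale in a Hilbert space, starting at $0$, whose scalar quadratic variation is at most $s^2$. Then $\mathbb P(\sup_t\|Z_t\|\ge r)\le Ce^{-cr^2/s^2}$, with universal constants.

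**Fact B.3.** For each $c_0\in(0,1)$ there is $\theta=\theta(c_0,d)\in(0,1)$ with the following property. Suppose that $g$ is holomorphic with $|g|\le1$ on $\mathbb B(x,2r)$, and that $|g|\le\epsilon\le1$ on a real ball of radius $c_0r$ inside $B(x,r)$. Then $|g|\le\epsilon^\theta$ on $\mathbb B(x,r)$.

This is the two-constants theorem [19, Section 4.5], applied to a real ball, which is not pluripolar. It extends to $\mathbb C^d$-valued maps by testing against linear functionals.
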